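# Replacing linear equations by inequalities: the dimension needed to preserve the distance to ill-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems in $\mathbb R^n$ with $m$ linear equations and infinitely many linear inequalities, where $n\ge m+2$. Splitting the equations makes every consistent system ill-posed. We ask whether another conversion into inequalities can avoid this, allowing any number of new inequalities, any norm for their coefficients, and any continuous affine dependence on the original data. We construct a conversion with $(2^m+1)(n+1)$ variables that preserves consistency and the distance to ill-posedness of every system, and prove that more than $2^m(n-m-1)$ variables are necessary. If the distance to inconsistency may shrink by a factor $K$, and $n\ge14m^3$, the least number of variables is $n\,e^{mI(1/K)}$ up to factors polynomial in $m$, where $I$ is the large-deviation rate function of a random sign. Preserving only stable consistency takes $(m+1)n+O(m^2)$ variables. The lower bounds come from the homology of sets of well-posed systems.

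**Key words.** Linear semi-infinite systems, equality constraints, distance to ill-posedness, reformulation, topological lower bounds.

**AMS Subject Classification.** 90C34, 90C31, 15A39, 52A27, 55N10.

## 1 Introduction

This paper deals with linear systems, in $\mathbb R^n$, of the form

$$\sigma=\{a_t'x\ge b_t,\ t\in T;\ \ a_s'x=b_s,\ s\in S\},\tag{1}$$

where $S=\{1,\dots,m\}$, $1\le m\le n$, and $T$ is an index set disjoint from $S$. The coefficients depend on $t$ in an arbitrary way. Following Renegar [15], a system is *ill-posed* if it lies on the boundary of the set of consistent systems, and its distance to that boundary measures its stability.

For inequality systems this distance was determined in [3]; see [7] for conic systems. Cánovas, Gómez-Senent and Parra [2] obtained it for (1) and compared $\sigma$ with the system $\theta_\sigma$ in which each equation is split into two inequalities. Splitting leaves the distance to consistency unchanged, but $\theta_\sigma$ is never stably consistent. Their formula therefore involves a nonconvex set, built from $2^m$ convex pieces, one for each choice of signs of the equations. Such sign choices go back to Rohn [16] in interval analysis; see [13] for mixed systems.

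This leaves a basic question. *Is the loss of stability a defect of splitting, or is it unavoidable when equations are turned into inequalities? If it can be avoided, how many variables does that take?* We have not found this question in the literature.

Let us describe the model. We write $c_t=(a_t,b_t)\in\mathbb R^{n+1}$ for $t\in T\cup S$, fix any norm on $\mathbb R^{n+1}$, and endow the space $\Omega$ of all systems (1) with the extended distance

$$d(\sigma,\sigma_1)=\sup_{t\in T\cup S}\|c_t-c_t^1\|.$$

The consistent and inconsistent systems form the sets $\Omega_c$ and $\Omega_i$, and

$$\rho(\sigma):=d(\sigma,\Omega_i).$$

The same notation applies to a space $\Theta$ of inequality systems. Such a space is specified by a number $N\ge1$ of variables, a nonempty index set of any cardinality, and a norm on $\mathbb R^{N+1}$.

A *reformulation* is a continuous map $\Phi$ from $\Omega$ to some such $\Theta$, with the coefficients of $\Phi(\sigma)$ affine functions of those of $\sigma$. Splitting is an example. We call $\Phi$ *stable*, or of *loss* $\infty$, if $\rho(\Phi(\sigma))>0$ exactly when $\rho(\sigma)>0$. It has *loss* $K\in[1,\infty)$ if

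$$\rho(\sigma)/K\le\rho(\Phi(\sigma))\le\rho(\sigma)\qquad\text{for all }\sigma\in\Omega.\tag{2}$$

We denote by $N(n,m,K)$ the least number of variables of a reformulation of loss $K$. The index set $T$ and the norm on $\mathbb R^{n+1}$ are omitted from this notation.

For infinite $T$, fixed $m$ and large $n$, we show that $N(n,m,K)$ is about $2^mn$ precisely when $K<m/(m-1)$, and about $(m+1)n$ when $K\ge m$. In between we determine it up to factors polynomial in $m$. Thus the $2^m$ pieces of [2] reflect an obstruction that every reformulation faces.

The results of [2, 13, 16] describe particular tests and give no lower bound for other formulations. Lower bounds for extended formulations [9, 18] concern the number of inequalities, or the size of the cone, in a lift of a fixed convex set. Here inequalities are free of charge, and only variables are counted. Our constructions use decision rules in the sense of robust optimization [1]. Our lower bounds adapt Dowker's comparison of the two sides of a relation [5]. Topology has also been used to bound the dimension of bilinear representations of sign matrices [8, 11], through antipodal maps rather than the top-degree homology used here.

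Section 2 collects the tools. Section 3 states the bounds on $N(n,m,K)$ in Theorem 1, with the constructions in §3.1 and the obstructions in §3.2. Section 4 shows how to preserve the distance to ill-posedness of consistent and inconsistent systems at once, and §4.1 discusses finite $T$.

## 2 Preliminaries

The dual norm is denoted by $\|\cdot\|_*$, and $Q:=\{-1,1\}^m$. For a point $x$ we put $\hat x:=(x,-1)$. For $z\in\mathbb R^{n+1}$ we put $r(z):=-z_{n+1}$, so that $r(z)>0$ means that $z$ is a positive multiple of some $\hat x$. Let

$$\omega:=\min_{x\in\mathbb R^n}\|\hat x\|_*>0.$$

The *signed distance* of $\sigma$ is

$$\operatorname{sd}(\sigma):=d(\sigma,\Omega_i)-d(\sigma,\Omega_c)\in[-\infty,\infty).$$

Its positive part is $\rho(\sigma)$, and its absolute value is $d(\sigma,bd(\Omega_c))$ by [2, Remark 1]. The same holds in $\Theta$. For an inequality system $\theta$ with coefficient vectors $c_j$, the *margin* of $x$ is $\mu(\theta,x):=\inf_jc_j'\hat x$.

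The first lemma is essentially the relation in [3] between the distance to ill-posedness and the consistency value. We prove the form that we need.

**Lemma 1** *Every inequality system satisfies $\operatorname{sd}(\theta)=\sup_x\mu(\theta,x)/\|\hat x\|_*$.*

**Proof.** Let $v$ be the supremum. A perturbation of size $\delta$ changes $\mu(\theta,x)$ by at most $\delta\|\hat x\|_*$. An increase of this size is obtained by adding one suitable vector of norm $\delta$ to all the $c_j$. Hence $d(\theta,\Theta_c)=\max\{-v,0\}$ and $\rho(\theta)\ge v$. It remains to show that $\rho(\theta)\le v$ when $\rho(\theta)>0$.

Let $H=conv\{c_j\}+\mathbb R_+(0,-1)$, $g\in H$ and $\eta>0$. After adding $(0,\eta)-g$ to every $c_j$, some convex combination of the inequalities reads $0'x\ge b$ with $b>0$. Letting $\eta\to0$ gives $\|g\|\ge\rho(\theta)$.

By separation, there is $z$ with $\|z\|_*=1$ and $g'z\ge\rho(\theta)$ on $H$. Its last coordinate is nonpositive. If $x_0$ solves $\theta$, then $z+\eta\hat x_0$ has negative last coordinate and $c_j'(z+\eta\hat x_0)\ge\rho(\theta)$ for all $j$. Therefore $v\ge\rho(\theta)/\|z+\eta\hat x_0\|_*$, and we let $\eta\to0$. ■

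**Lemma 2** *Let $\delta\ge0$, and let $p_\gamma\in\mathbb R^m$, $\gamma\in Q$, satisfy $\gamma_s(p_\gamma)_s\ge\delta$ for all $s$. Then $conv\{p_\gamma\}\supset[-\delta,\delta]^m$.*

**Proof.** If $\gamma$ is a sign vector of $\nu\in\mathbb R^m$, then $\nu'p_\gamma\ge\delta\|\nu\|_1$. Now compare support functions. ■

As in the proof of [2, Theorem 7], associate with $\gamma\in Q$ the system

$$\theta_\gamma(\sigma):=\{a_t'x\ge b_t,\ t\in T;\ \ \gamma_sa_s'x\ge\gamma_sb_s,\ s\in S\}.$$

**Lemma 3** *The system $\sigma$ is consistent if and only if every $\theta_\gamma(\sigma)$ is. For $\delta\ge0$, one has $\rho(\sigma)>\delta$ if and only if for each $\gamma\in Q$ there is $z$ with $r(z)>0$ and*

$$\min\Big\{\inf_{t\in T}c_t'z,\ \min_{s\in S}\gamma_sc_s'z\Big\}>\delta\|z\|_*.\tag{3}$$

**Proof.** Suppose $x_\gamma$ solves $\theta_\gamma(\sigma)$ for each $\gamma$. Lemma 2, applied with $\delta=0$ to the residuals of the equations, gives a convex combination of the $x_\gamma$ that solves $\sigma$. The converse is clear.

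Each map $\sigma\mapsto\theta_\gamma(\sigma)$ is an isometry onto the space of inequality systems indexed by $T\cup S$. Hence $\rho(\sigma)=\min_\gamma\rho(\theta_\gamma(\sigma))$, and Lemma 1 applies. ■

Finally, [2, Theorem 5] states that $d(\sigma,\Omega_c)=d(\theta_\sigma,\Theta_c)$. With Lemma 1, this gives

$$\min\{\operatorname{sd}(\sigma),0\}=\sup_{r(z)>0}\frac{\mu_0(\sigma,z)}{\|z\|_*},\qquad \mu_0(\sigma,z):=\min\Big\{\inf_{t\in T}c_t'z,\ -\max_{s\in S}|c_s'z|\Big\}.\tag{4}$$

## 3 The number of variables of a stable reformulation

For $0\le\alpha\le1$, with $0\ln0=0$, put

$$I(\alpha):=\tfrac12\big[(1+\alpha)\ln(1+\alpha)+(1-\alpha)\ln(1-\alpha)\big].$$

Then $\alpha^2/2\le I(\alpha)\le\alpha^2\ln2$, with $I(1)=\ln2$. The next theorem summarizes this section. When $m=1$, we read $m/(m-1)$ as $\infty$.

**Theorem 1** *Let $T$ be infinite and $n\ge m+2$. For any norm on $\mathbb R^{n+1}$, the following statements hold:*

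*(i) If $1\le K<m/(m-1)$, then*

$$2^m(n-m-1)<N(n,m,K)\le2^m(n+1).$$

*If $m\ge2$ and $K\ge m/(m-1)$, then $N(n,m,K)\le(2^m-1)(n+1)$.*

*(ii) If $1\le K<\infty$ and $n\ge14m^3$, then*

$$\frac{e^{mI(1/K)}}{24m^3}\,n\le N(n,m,K)\le5m^5e^{mI(1/K)}(n+1).$$

*The upper bound does not require $n\ge14m^3$.*

*(iii) If $m\le K\le\infty$, then*

$$(m+1)n-\tfrac12(m+1)(m+2)<N(n,m,K)\le(m+1)(n+1).$$

*The lower bound holds for every $K$.*

**Proof.** The upper bounds follow from Theorem 2 and Lemma 4. The lower bounds in (i), (ii) and (iii) are Corollaries 2, 3 and 1, respectively. ■

For instance, two equations require $4n+O(1)$ variables if $K<2$, and $3n+O(1)$ variables if $K\ge2$.

**Remark 1** Some restriction on the dependence of $\Phi$ on the data is necessary. The continuous, non-affine map $\sigma\mapsto\{0x\ge-\rho(\sigma)\}$ satisfies (2) with $K=1$, one variable and the maximum norm.

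### 3.1 Stability via copies of the variables

In this subsection $T$ is arbitrary. For $0<\alpha\le1$, an *$\alpha$-kernel* is a nonnegative matrix $P$, indexed by $Q\times Q$, such that

$$\sum_\gamma P(\varepsilon,\gamma)=1,\qquad\sum_\gamma P(\varepsilon,\gamma)\,\gamma=\alpha\varepsilon\qquad(\varepsilon\in Q).$$

**Theorem 2** *Given an $\alpha$-kernel of rank $R$, there is a reformulation $\Phi$ of loss $1/\alpha$ with $R(n+1)$ variables. Moreover, $\Phi(\sigma)$ is consistent if and only if $\sigma$ is, and*

$$d(\sigma,\Omega_c)\le d(\Phi(\sigma),\Theta_c)\le3\,d(\sigma,\Omega_c).\tag{5}$$

**Proof.** *Construction.* Let $Z$ be the space of functions $\xi:Q\to\mathbb R^{n+1}$ of the form $\xi(\varepsilon)=\sum_\gamma P(\varepsilon,\gamma)w_\gamma$, with $w_\gamma\in\mathbb R^{n+1}$. It has dimension $R(n+1)$ and contains the constants. Put $\|\xi\|:=\max_\varepsilon\|\xi(\varepsilon)\|_*$ and

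$$g_{t,\varepsilon}:=c_t'\xi(\varepsilon)\quad(t\in T),\qquad g_{s,\varepsilon}:=\varepsilon_sc_s'\xi(\varepsilon)\quad(s\in S).$$

The system $\Phi(\sigma)$, in the variable $\xi\in Z$, consists of the inequalities

$$2g_{t,\varepsilon}-g_{s,\gamma}+k\big(r(\xi(\varepsilon))-1\big)\ge0,\tag{6}$$

for $t\in T\cup S$, $s\in S$, $\varepsilon,\gamma\in Q$ and $k=0,1,2,\dots$ We give its coefficient vectors the norm whose dual is $(\xi,\zeta)\mapsto\max\{\|\xi\|,\omega|\zeta|\}$. Then $\Phi$ is affine and Lipschitz with constant 3.

Call $\xi$ *admissible* if $r(\xi(\varepsilon))\ge1$ for all $\varepsilon$. Every other point has margin $-\infty$. An admissible point satisfies $\|\hat\xi\|_*=\|\xi\|$ and has margin $2\ell-h$, where

$$\ell:=\inf_{t\in T\cup S,\ \varepsilon\in Q}g_{t,\varepsilon},\qquad h:=\max_{s\in S,\ \varepsilon\in Q}g_{s,\varepsilon}.$$

Since $\ell\le h$, we have $2\ell-h\le\ell$. By Lemma 1,

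$$\operatorname{sd}(\Phi(\sigma))=\sup_{\xi\text{ admissible}}\frac{2\ell-h}{\|\xi\|}.\tag{7}$$

*Consistency.* If an admissible $\xi$ has $\ell\ge0$, then every $\theta_\varepsilon(\sigma)$ is consistent, and so is $\sigma$. This applies to any solution of $\Phi(\sigma)$. Conversely, if $x$ solves $\sigma$, the constant function $\hat x$ has $\ell=h=0$ and solves $\Phi(\sigma)$.

*Distance to inconsistency.* If a quotient in (7) exceeds $\delta\ge0$, then $\ell>\delta\|\xi\|$, and Lemma 3 gives $\rho(\sigma)>\delta$. Thus $\rho(\Phi(\sigma))\le\rho(\sigma)$.

Now let $0<\delta<\rho(\sigma)$. For each $\gamma$, take $z_\gamma$ satisfying (3), with $r(z_\gamma)>0$ and $\|z_\gamma\|_*=1$. By Lemma 2, for each $\gamma$ some convex combination $w_\gamma$ of these points satisfies $c_s'w_\gamma=\delta\gamma_s$ for all $s$. The function $\xi(\varepsilon)=\sum_\gamma P(\varepsilon,\gamma)w_\gamma$ then has

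$$\|\xi\|\le1,\qquad g_{s,\varepsilon}=\alpha\delta\quad(s\in S),\qquad g_{t,\varepsilon}\ge\delta\quad(t\in T).$$

So $\ell=h=\alpha\delta$. A positive multiple of $\xi$ is admissible, and hence $\rho(\Phi(\sigma))\ge\alpha\delta$. This proves (2) with $K=1/\alpha$.

*Distance to consistency.* We may assume that $\sigma$ is inconsistent. Let $\xi$ be admissible with finite margin $\mu=2\ell-h$. Then $\mu\le\ell<0$ and $h=2\ell-\mu<-\mu$. Consequently $\mu_0(\sigma,\xi(\varepsilon))\ge\mu$ for all $\varepsilon$. Choosing $\varepsilon$ with $\|\xi(\varepsilon)\|_*=\|\xi\|$ and using (4), we obtain $\mu/\|\xi\|\le\operatorname{sd}(\sigma)$.

On the other hand, an admissible constant function $\xi\equiv z$ has $\ell=\mu_0(\sigma,z)$ and $h\le-\mu_0(\sigma,z)$. Its margin is at least $3\mu_0(\sigma,z)$. Hence $3\operatorname{sd}(\sigma)\le\operatorname{sd}(\Phi(\sigma))\le\operatorname{sd}(\sigma)$, which is (5). ■

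We now need kernels of small rank. Part (iv) below uses the standard $\varepsilon$-net method for approximating convex bodies [14]. The function $I$ also governs the random sign polytopes of [6].

**Lemma 4** *There exist $\alpha$-kernels with the following parameters:*

*(i) $\alpha=1$ and rank $2^m$;*

*(ii) $\alpha=1-1/m$ and rank $2^m-1$, if $m\ge2$;*

*(iii) $\alpha=1/m$ and rank $m+1$;*

*(iv) any $\alpha\in(0,1]$ and rank at most $5m^5e^{mI(\alpha)}$.*

**Proof.** For (i) take the identity, and for (iii) take $P(\varepsilon,\gamma)=2^{-m}(1+\varepsilon'\gamma/m)$.

For (ii), let $P(\varepsilon,\gamma)$ be $1/2$ if $\gamma=\varepsilon$, $1/(2m)$ if they differ in one coordinate, and $0$ otherwise. The functions $\prod_{s\in A}\varepsilon_s$, $A\subset S$, form a basis of eigenvectors with eigenvalues $1-|A|/m$.

For (iv) it suffices to find $\Gamma\subset Q$ of the stated cardinality with $conv(\Gamma)\supset[-\alpha,\alpha]^m$, since we can then take $P$ with nonzero columns only in $\Gamma$. By separation, it is enough that $\Gamma$ meet every set

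$$A_\nu:=\{\gamma\in Q:\ \nu'\gamma\ge\alpha\|\nu\|_1\},\qquad\nu\in\mathbb R^m.$$

If $m=1$, take $\Gamma=Q$. Otherwise, let $p=(1-\alpha)/2$ and $j=\lfloor pm\rfloor$. Any $j$-subset of $S$ has a cyclic shift carrying at most the fraction $j/m$ of $\|\nu\|_1$. Reversing a sign vector of $\nu$ on that shift gives a point of $A_\nu$. Thus $|A_\nu|\ge\binom mj/m$.

Let $\mathcal H$ be the binary entropy in natural units, so that $\mathcal H(p)=\ln2-I(\alpha)$. We have

$$\binom mj\ge\frac{e^{m\mathcal H(j/m)}}{m+1},\qquad m\mathcal H(p)-m\mathcal H(j/m)\le m\mathcal H(1/m)\le1+\ln m.$$

Therefore each $A_\nu$ has density in $Q$ at least

$$q:=\frac{e^{-mI(\alpha)}}{e\,m^2(m+1)}.$$

Halfspaces cut out at most $2\sum_{i\le m}\binom{2^m-1}{i}\le2^{m^2+1}$ subsets of $Q$ [4]. A uniform random sample of $\lceil m^2/q\rceil$ points thus misses some $A_\nu$ with probability at most $2^{m^2+1}e^{-m^2}<1$. Finally, $\lceil m^2/q\rceil\le5m^5e^{mI(\alpha)}$. ■

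### 3.2 Obstructions in presence of equations

The margin of a point in $\Phi(\sigma)$ is concave in the point and, separately, in $\sigma$. This forces the space of variables to be large enough to carry the homology of the well-posed systems.

**Theorem 3** *Let $\Phi$ be a reformulation with $N$ variables. Let $p\mapsto\sigma_p$ be a continuous affine map from a finite-dimensional space to $\Omega$, let $\delta\ge0$, and put*

$$U:=\{p:\ \rho(\Phi(\sigma_p))>\delta\}.$$

*If $U$ retracts onto a nonempty compact $D$-dimensional manifold $X\subset U$ without boundary, then $N>D$.*

**Proof.** For $x\in\mathbb R^N$, let

$$U_x:=\{p:\ \mu(\Phi(\sigma_p),x)>\delta\|\hat x\|_*\}.$$

These sets are open and convex, because $\Phi$ is continuous and affine. Their union is $U$, by Lemma 1. For fixed $p$, the set $\{x:p\in U_x\}$ is also convex.

Cover $X$ by finitely many sets $U_{x_j}$, and take a subordinate partition of unity $(\varphi_j)$ on $X$. The continuous map

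$$f:X\to\mathbb R^N,\qquad f(p):=\sum_j\varphi_j(p)x_j,$$

satisfies $p\in U_{f(p)}$. Therefore the open set $W_x:=\mathbb R^N\setminus f(X\setminus U_x)$ contains $x$, and $f^{-1}(W_x)\subset U_x$. By the Lebesgue number lemma, there is $\eta>0$ such that every subset of $f(X)$ of diameter at most $2\eta$ lies in some $W_x$.

Cover $f(X)$ by finitely many open balls of radius $\eta$, centered at points $f(p_j)$ with $p_j\in X$. Let $W$ be their union, take a subordinate partition of unity $(\psi_j)$ on $W$, and define

$$h(y):=\sum_j\psi_j(y)p_j\qquad(y\in W).$$

For each $y\in W$, all points of $X$ whose image lies within distance $\eta$ of $y$ belong to a single convex set $U_x$. Hence $h(W)\subset U$, and for every $p\in X$ the segment from $p$ to $h(f(p))$ lies in $U$.

Composing with the retraction, we see that the identity of $X$ factors through $W$ up to homotopy. So $H_D(X;\mathbb Z_2)$ injects into $H_D(W;\mathbb Z_2)$. The first group is nonzero, whereas an open subset of $\mathbb R^N$ has no homology in degrees $N$ and above [12, Theorem 3.26 and Proposition 3.29]. Thus $D<N$. ■

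**Corollary 1** *If $T\ne\varnothing$ and $n\ge m+1$, every stable reformulation has more than $(m+1)n-\frac12(m+1)(m+2)$ variables.*

**Proof.** Given a matrix $A$ with rows $a_0',\dots,a_m'$, let $\sigma_A$ consist of the equations $a_s'x=0$ and the inequality $a_0'x\ge1$, repeated for all $t\in T$.

If $A$ has rank $m+1$, we can solve $a_0'x=2$, $a_s'x=\gamma_s$ for each $\gamma$. Then $\rho(\sigma_A)>0$ by Lemma 3. Otherwise there is a nontrivial relation $\lambda a_0+\sum_s\nu_sa_s=0$ with $\lambda\ge0$. For a sign vector $\gamma$ of $\nu$, no point has positive margin in $\theta_\gamma(\sigma_A)$, so $\rho(\sigma_A)=0$.

With $\delta=0$, the set $U$ of Theorem 3 is therefore the set of matrices of rank $m+1$. Gram–Schmidt orthonormalization retracts it onto the Stiefel manifold of orthonormal $(m+1)$-frames in $\mathbb R^n$, which has the stated dimension. ■

Exponential bounds come from systems with many inequalities, the $i$-th of which matters when the equations are perturbed in a direction $\gamma^i$. Each inequality then contributes a sphere to the manifold $X$.

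**Theorem 4** *Let $1\le K<\infty$ and $1\le M\le|T|$. Let $\gamma^1,\dots,\gamma^M\in Q$, and let $V_1,\dots,V_M$ be nonzero subspaces of $\mathbb R^{n-m}$. Assume that*

$$\sum_i\lambda_iu_i=0\quad\Longrightarrow\quad\Big\|\sum_i\lambda_i\gamma^i\Big\|_1<\frac mK\tag{8}$$

*for all probability vectors $\lambda$ and all Euclidean unit vectors $u_i\in V_i$. Then*

$$N(n,m,K)>\sum_i(\dim V_i-1).$$

**Proof.** Let $X$ be the product of the unit spheres of the $V_i$. By compactness, (8) remains true with $m/K$ replaced by some $\beta\in(0,m/K)$.

Fix $u\in X$ and $\gamma\in Q$, and consider the strict inequalities

$$u_i'w>(\gamma^i)'\gamma-\beta,\qquad i=1,\dots,M.$$

By Carver's theorem of the alternative [17, §7.8], they have no solution $w$ only if some probability vector $\lambda$ satisfies $\sum_i\lambda_iu_i=0$ and $(\sum_i\lambda_i\gamma^i)'\gamma\ge\beta$. This is excluded by the choice of $\beta$.

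Strict inequalities persist under small changes of $u$. By compactness, there are therefore $L>0$ and a finite set $F\subset\mathbb R^{n-m}$ such that every $(u,\gamma)\in X\times Q$ admits $w_0\in F$ with

$$L\big(u_i'w_0-(\gamma^i)'\gamma+\beta\big)\ge1\qquad\text{for all }i.\tag{9}$$

Choose $\bar x$ with $\|(\bar x,-1)\|_*=\omega$, and write $x-\bar x=(y,w)\in\mathbb R^m\times\mathbb R^{n-m}$. For $\Delta>0$ and $u\in V_1\times\dots\times V_M$, define

$$\sigma_u:=\big\{L\big(u_i'w-(\gamma^i)'y+\beta\Delta\big)\ge0,\ i=1,\dots,M;\ \ y_s=0,\ s\in S\big\},$$

repeating inequalities so that they are indexed by $T$. The map $u\mapsto\sigma_u$ is continuous and affine. Put

$$\delta:=\frac{\beta\Delta}{m\omega}.$$

*Case 1: $u\in X$.* Given $\gamma$, take $w_0$ as in (9). The point $x=\bar x+\Delta(\gamma,w_0)$ has margin at least $\Delta$ in $\theta_\gamma(\sigma_u)$. Moreover, $\|\hat x\|_*\le\omega+C\Delta$, with $C$ independent of $u$, $\gamma$ and $\Delta$. By Lemma 3,

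$$\rho(\sigma_u)\ge\frac{\Delta}{\omega+C\Delta}.$$

Since $K\beta<m$, we can fix $\Delta$ so small that the right-hand side exceeds $K\delta$.

*Case 2: $u_i=0$ for some $i$.* Suppose that $x$ has margin greater than $\delta\|\hat x\|_*\ge\beta\Delta/m$ in $\theta_{\gamma^i}(\sigma_u)$. Summing the inequalities indexed by $S$ gives $(\gamma^i)'y>\beta\Delta$. Then $x$ violates the $i$-th inequality of $\sigma_u$, a contradiction. Hence $\rho(\sigma_u)\le\delta$.

For a reformulation of loss $K$, the two cases and (2) show that the set $U$ of Theorem 3 satisfies

$$X\subset U\subset\prod_i(V_i\setminus\{0\}).$$

Normalizing each $u_i$ retracts $U$ onto $X$, and Theorem 3 completes the proof. ■

In the rest of this section, $T$ is infinite and $n\ge m+2$.

**Corollary 2** *If $1\le K<m/(m-1)$, then $N(n,m,K)>2^m(n-m-1)$.*

**Proof.** Let the $\gamma^i$ enumerate $Q$, and take $V_i=\mathbb R^{n-m}$. A relation $\sum_i\lambda_iu_i=0$ forces $\lambda_i\le1/2$ for all $i$. Given $\varepsilon\in Q$, the product $(\gamma^i)'\varepsilon$ equals $m$ for one index and is at most $m-2$ for the others. Therefore $\|\sum_i\lambda_i\gamma^i\|_1\le m-1<m/K$. ■

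For larger $K$ we use nearly orthogonal subspaces, so that every relation has small weights. The sign vectors come from the usual random construction of average-radius list-decodable codes (see [10]).

**Corollary 3** *For $1\le K<\infty$ and every integer $k\ge2$,*

$$N(n,m,K)>\Big\lfloor2^{-m/k}e^{mI(1/K)}\Big\rfloor\Big(\Big\lfloor\frac{n-m}{3mk^2}\Big\rfloor-1\Big).\tag{10}$$

*In particular, $N(n,m,K)\ge e^{mI(1/K)}n/(24m^3)$ if $n\ge14m^3$.*

**Proof.** Write the right-hand side of (10) as $M(q-1)$. We may assume $M\ge1$ and $q\ge2$. Note that $M\le2^m$.

Choose $\gamma^1,\dots,\gamma^M$ independently and uniformly in $Q$. For a $k$-subset $A$ of the indices and $\varepsilon\in Q$, Chernoff's bound gives

$$\Pr\Big[\sum_{i\in A}(\gamma^i)'\varepsilon\ge km/K\Big]\le e^{-kmI(1/K)}.$$

Since $2^m\binom Mke^{-kmI(1/K)}\le1/k!<1$, some choice satisfies

$$\Big\|\frac1k\sum_{i\in A}\gamma^i\Big\|_1<\frac mK\qquad\text{for every }k\text{-subset }A.\tag{11}$$

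Next let $D=3mk^2$, and choose $e_1,\dots,e_M$ independently and uniformly in $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, the probability that $|e_i'e_j|>1/k$ for some $i\ne j$ is at most $M^2e^{-3m/2}<1$. Fix a choice with no such pair, and set

$$V_i:=e_i\otimes\mathbb R^q\subset\mathbb R^{Dq}\subset\mathbb R^{n-m}.$$

Unit vectors $u_i\in V_i$ satisfy $|u_i'u_j|\le1/k$ for $i\neq j$. If a probability vector $\lambda$ satisfies $\sum_j\lambda_ju_j=0$, taking the inner product with $u_i$ gives $\lambda_i\le1/k$. Such a vector is a convex combination of uniform distributions on $k$-subsets. So (11) implies (8), and Theorem 4 yields (10).

Finally, let $n\ge14m^3$. If $m\ge2$ and $e^{mI(1/K)}\ge2$, take $k=m$. Then

$$M\ge\frac{e^{mI(1/K)}}4,\qquad q-1\ge\frac n{3m^3}-\frac73\ge\frac n{6m^3}.$$

In the remaining cases the claimed bound is less than $n$, while Corollary 1 gives $N(n,m,K)>n$. ■

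**Corollary 4** *(i) For fixed $K\in[1,\infty)$, as $m\to\infty$ and $n/m\to\infty$,*

$$\frac1m\ln\frac{N(n,m,K)}n\longrightarrow I(1/K).$$

*(ii) Let $m\ge2$ and $n\ge14m^3$. Loss $\sqrt{m/\ln m}$ is attained with at most $5m^6(n+1)$ variables. Conversely, a reformulation of loss $K$ with at most $m^an$ variables, $a\ge0$, satisfies*

$$K\ge\sqrt{\frac m{2\ln(24m^{a+3})}}.$$

**Proof.** For (i), use the upper bound in Theorem 1(ii). For fixed large $k$, (10) shows that the lower limit is at least $I(1/K)-(\ln2)/k$; now let $k\to\infty$. For (ii), combine Theorem 1(ii) with $\alpha^2/2\le I(\alpha)\le\alpha^2$. ■

## 4 Distance to ill-posedness

Theorem 2 preserves the distance to consistency only within a factor 3, whereas splitting preserves it exactly. One more copy of the variables combines the advantages of both.

**Theorem 5** *For any $T$, there is a reformulation $\Psi$ with $(2^m+1)(n+1)$ variables such that, for every $\sigma\in\Omega$, the system $\Psi(\sigma)$ is consistent if and only if $\sigma$ is, and*

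$$d(\Psi(\sigma),bd(\Theta_c))=d(\sigma,bd(\Omega_c)).$$

*If $T$ is infinite and $n\ge m+2$, every reformulation with these two properties has more than $2^m(n-m-1)$ variables.*

**Proof.** The two properties imply (2) with $K=1$, so the lower bound is Corollary 2.

For the construction, let $\Phi$ be given by Theorem 2 with the identity kernel, and introduce a further variable $z\in\mathbb R^{n+1}$. The inequalities of $\Psi(\sigma)$ are obtained by adding, to the left-hand side of any inequality (6), any expression

$$c'z+k_0(r(z)-1),\qquad c\in\{c_t:t\in T\}\cup\{\pm c_s:s\in S\},\quad k_0=0,1,2,\dots$$

We use the norm whose dual is $\max\{\|\xi\|+\|z\|_*,\omega|\zeta|\}$. Again $\Psi$ is affine and Lipschitz.

The margin of $(\xi,z)$ is $-\infty$ unless $\xi$ is admissible and $r(z)\ge1$. In that case it equals $\mu(\Phi(\sigma),\xi)+\mu_0(\sigma,z)$. If this sum is nonnegative, so is one of its terms, and $\sigma$ is consistent. Conversely, a solution $x$ of $\sigma$ gives the solution $\xi\equiv\hat x$, $z=\hat x$ of $\Psi(\sigma)$.

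By Lemma 1, $\operatorname{sd}(\Psi(\sigma))$ is the supremum, over such pairs, of

$$\frac{\mu(\Phi(\sigma),\xi)+\mu_0(\sigma,z)}{\|\xi\|+\|z\|_*}.$$

This is a weighted average of the quotients in (7) and (4). By (5), their two suprema are either both finite or both $-\infty$. Multiplying $\xi$ or $z$ by a large positive number puts almost all the weight on the corresponding quotient. Hence

$$\operatorname{sd}(\Psi(\sigma))=\max\big\{\operatorname{sd}(\Phi(\sigma)),\ \min\{\operatorname{sd}(\sigma),0\}\big\}.$$

If $\sigma$ is consistent, then $\operatorname{sd}(\Phi(\sigma))=\operatorname{sd}(\sigma)\ge0$. If it is inconsistent, then $\operatorname{sd}(\Phi(\sigma))\le\operatorname{sd}(\sigma)\le0$. In both cases $\operatorname{sd}(\Psi(\sigma))=\operatorname{sd}(\sigma)$. ■

**Example 1** The system $\sigma=\{x_1+x_2\ge0,\ x_1-x_2\ge0;\ x_2=0\}$ has $\rho(\sigma)=1/3$ for the maximum norm [2, Example 3], although $\theta_\sigma$ is ill-posed. In Theorem 2, with the identity kernel, take $\xi(\pm1)=(2\tau,\pm\tau,-1)$, $\tau>0$. Then $\ell=h=\tau$ and $\|\xi\|=3\tau+1$, so the quotient in (7) tends to $1/3$ as $\tau\to\infty$.

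**Remark 2** For fixed $m$ and large $n$, Theorem 5 places the number of copies of the variables between $2^m$ and $2^m+1$. We do not know whether the extra copy is needed. The polynomial gap in Theorem 1(ii) also remains open.

### 4.1 The finite case

The systems used in §3.2 have at most $2^m$ distinct inequalities. Hence Theorems 1 and 5 remain valid for finite $T$ with $|T|\ge2^m$, although the reformulations constructed above are still semi-infinite. With fewer inequalities, a nearly exact reformulation needs about one copy of the variables for each inequality, at least.

**Proposition 1** *If $1\le|T|\le2^m$, $n\ge m+2$ and $1\le K<m/(m-1)$, then $N(n,m,K)>|T|\,(n-m-1)$.*

**Proof.** Apply Theorem 4 to $|T|$ distinct sign vectors, with $V_i=\mathbb R^{n-m}$. Condition (8) holds as in Corollary 2. ■
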